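\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\TT}{\mathbb T}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\qU}{\mathfrak U}
\newcommand{\qX}{\mathfrak X}
\newcommand{\cX}{\mathcal X}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Real forms of the Brown algebra]{On the real forms of the Brown
$*$-algebra and the block-wise limits of their Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

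\begin{abstract}
The orthogonal and symplectic dual groups come from real forms of the
$*$-algebra $U_n$ of the unitary dual group. We find all the others. We show
that every unitary matrix over $U_n$ is a product of constant unitaries and of
matrices $u^{\pm1}\oplus I$, where $u$ is the matrix of generators. We deduce
that the $*$-automorphisms of $U_n$ are the maps $u\mapsto au^{\pm1}b$, and that
$U_n$ has exactly four real forms for even $n$ and three for odd $n$. The two
additional forms correspond to Dyson's circular orthogonal and symplectic
ensembles. For every real form, the Brownian motion on its matrix points,
translated so as to start at the identity, converges block-wise to the same
quantum L\'evy process. The classifications concern the polynomial $*$-algebra,
not its $C^*$-completion.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

The Brown algebra $U_n$ is the universal $*$-algebra generated by the
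coefficients of a unitary $n\times n$ matrix $u$ \cite{Brown,McC}. It underlies
the unitary dual group $U\langle n\rangle$ of Voiculescu \cite{Voi}. Its
representations on $\CC^m$ are the elements of $U(nm)$ cut into $n^2$ blocks,
which makes it the natural setting for block-wise limits of random matrices.
Building on Biane's theorem \cite{Biane}, Ulrich \cite{U15} proved that the
Brownian motion on $U(nm)$ converges block-wise to a free L\'evy process $\qU$
on $U\langle n\rangle$; see also \cite{CU}. The orthogonal and symplectic
Brownian motions have the same limit \cite{Gil,U22}.

In \cite{U22}, these two cases come with dual groups $O\langle n\rangle$ and
$Sp\langle n\rangle$. Both can be described by an antilinear involution on a
Brown algebra, which that paper proposes to call a realifiable structure. It
ends by conjecturing an isomorphism between two versions of
$Sp\langle n\rangle$. This leads us to the following question. \emph{In how many
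ways is $U_n$ realifiable, and does each way give a Brownian motion that
converges to $\qU$?}

To answer it we need the $*$-automorphisms of $U_n$, and we obtain them by
describing all unitary matrices over $U_n$. These are only the obvious ones,
namely products of constant unitaries and of matrices $u^{\pm1}\oplus I$
(Theorem~\ref{factor}). This gives every $*$-homomorphism $U_k\to U_n$, and it
implies that the $*$-automorphisms are the maps $u\mapsto au^{\pm1}b$
(Theorem~\ref{aut}). There are then exactly four real forms for even $n$, and
three for odd $n$ (Theorem~\ref{forms}). Their matrix points are
\[
O(nm),\qquad Sp(nm/2),\qquad U(nm)/O(nm),\qquad U(nm)/Sp(nm/2).
\]
The Brownian motion on each of them, translated so as to start at the identity,
converges block-wise to $\qU$ (Theorem~\ref{conv}). For even $n$, Brown's other
algebra, the noncommutative Grassmannian, also has four real forms
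(Theorem~\ref{grass}). The two algebras and their real forms thus give exactly
Cartan's ten series of classical compact symmetric spaces. We also settle the
conjecture of \cite{U22}: it fails as an isomorphism of rings, and a corrected
version holds (Proposition~\ref{sympl}).

Let us say what we borrow. For $U_1=\CC[u,u^{-1}]$, Theorem~\ref{factor} is the
classical factorization of paraunitary matrices, or of polynomial loops
\cite{PS,Vai,Haah}. Our proof extends its method of lowering the degree.
Variants in several scalar variables are discussed in \cite{Nem}, with
counterexamples in the commuting case. Invertible matrices over free products
of rings were described by Bergman \cite{Ber74}. They involve transvections,
which play no part here because of positivity. The automorphisms of a free
product of two $2$-dimensional algebras are determined in \cite{SP}. We do not
know of an earlier description of the unitary matrices, the automorphisms or
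the real forms of $U_n$ for $n\geq2$. The proof of Theorem~\ref{conv} follows
the It\^o calculus method of \cite{Levy,U15,U22}, and the result is in line with
the asymptotic freeness of transposes \cite{MP}.

\section{The Brown algebra and its real structures}

All algebras and homomorphisms are unital, and $\sqcup$ is the algebraic free
product. The complex $*$-algebra $U_n$ is generated by the coefficients of an
$n\times n$ matrix $u$ with the relations $u^*u=uu^*=I_n$. The same presentation
over $\RR$ defines the algebra $O_n$ of $O\langle n\rangle$. A matrix is
\emph{constant} if its coefficients lie in the ground field, and \emph{scalar}
if it is a constant multiple of the identity. Maps between algebras are applied
to matrices coefficient by coefficient. We write $\TT$ for the unit circle and,
in even size,
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]

A \emph{real structure} on a complex $*$-algebra $A$ is an antilinear,
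multiplicative map $\sigma:A\to A$ which commutes with $*$ and satisfies
$\sigma^2=Id$. Its fixed points form a real $*$-algebra $A^\sigma$ whose
complexification is $A$. We call $A^\sigma$ a \emph{real form} of $A$. Two real
forms are isomorphic exactly when the real structures are conjugate under a
$*$-automorphism of $A$. No compatibility with the coproduct is required.

The \emph{matrix points} of $\sigma$ are the real $*$-homomorphisms
$A^\sigma\to M_m(\RR)$. Equivalently, they are the $*$-homomorphisms
$\pi:A\to M_m(\CC)$ with $\pi\circ\sigma=\overline\pi$. They form a space
$\cX_m(\sigma)$, with the topology of pointwise convergence. For $A=U_n$ we
identify $\pi$ with the block matrix $Z=\pi(u)\in U(nm)$, and a constant matrix
$a$ with $a\otimes I_m$. For instance, the real structure $\sigma_0$ which fixes
every $u_{ij}$ has real form $O_n$, and $\cX_m(\sigma_0)=O(nm)$.

\section{Unitary matrices over the Brown algebra}

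\subsection{The theorem}
The proof works just as well for several matrices of generators, and so covers
the group algebras of free groups.

\begin{thm}[Factorization]\label{factor}
Let $P$ be $U_{n_1}\sqcup\dots\sqcup U_{n_r}$ or
$O_{n_1}\sqcup\dots\sqcup O_{n_r}$, with matrices of generators
$u_1,\dots,u_r$. Let $V$ be a $k\times l$ matrix over $P$ with $V^*V=I_l$. Then
$V=WC$, where $C$ is a constant $k\times l$ isometry and $W$ lies in the group
generated by the constant unitary $k\times k$ matrices and by the matrices
$u_\alpha\oplus I_{k-n_\alpha}$ with $n_\alpha\leq k$.
\end{thm}

A $*$-homomorphism $U_k\to U_n$ is the same thing as a unitary $k\times k$
matrix over $U_n$, so the theorem describes all of them. When $k<n$ they take
their values in $\CC$. In particular, there is no noncommutative polynomial
determinant for $n\geq2$.

\subsection{Notations}
We use a slightly wider setting, which will serve again in
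Section~\ref{secgrass}. Let $\KK$ be $\RR$ or $\CC$. We take a finite set of
\emph{letters}, with an involution $x\mapsto x^*$ which may have fixed points,
and with sizes $n_x=n_{x^*}$. Let $P$ be the $\KK$-algebra generated by the
coefficients of $n_x\times n_x$ matrices $x$, with the relations $xx^*=I$ for
all letters $x$. Its involution is $(x_{ij})^*=(x^*)_{ji}$. The algebras of
Theorem~\ref{factor} are those for which no letter is fixed.

Let $F_d$ be the span of the products of at most $d$ generators, and let
$\gr_d=F_d/F_{d-1}$, with $F_{-1}=0$. The sum of the $\gr_d$ is a graded
$*$-algebra. The \emph{degree} of a matrix is the least $d$ such that its
coefficients lie in $F_d$. We write $M_{k,l}$ for the constant $k\times l$
matrices, and we put
\[
N(x,y)=\begin{cases}M_{n_x,n_y}&\text{if }y\neq x^*,\\
M_{n_x,n_x}/\KK I&\text{if }y=x^*.\end{cases}
\]

\begin{lem}\label{normal}
For $d\geq1$, the map
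$A_0\otimes\dots\otimes A_d\mapsto A_0x_1A_1\cdots x_dA_d$ is an isomorphism
\[
\bigoplus_{x_1,\dots,x_d}M_{k,n_{x_1}}\otimes N(x_1,x_2)\otimes\dots\otimes
N(x_{d-1},x_d)\otimes M_{n_{x_d},l}\longrightarrow M_{k,l}(\gr_d).
\]
\end{lem}

\begin{proof}
The map is well defined because $xx^*=I$ has degree $0$. For a letter $x$, put
$y=x^*$ and $n=n_x$, and read the relations as rewriting rules
\[
x_{in}y_{nj}\longrightarrow\delta_{ij}-\sum_{p<n}x_{ip}y_{pj}.
\]
They decrease the degree-lexicographic order, if the generators are ordered
first by their column index. The only ambiguities are the monomials
$x_{in}y_{nn}x_{nj}$, and both ways of reducing such a monomial lead to
\[
(\delta_{in}+\delta_{jn}-1)x_{ij}+\sum_{p,q<n}x_{ip}y_{pq}x_{qj}.
\]
By the diamond lemma \cite{Ber78}, the monomials with no factor $x_{in}y_{nj}$
form a basis of $P$. The rules do not increase the length, so those of length
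$d$ give a basis of $\gr_d$.

Now take matrix units as bases of the tensor factors, leaving out $E_{nn}$ in
$N(x,x^*)$. Since
\[
E_{ai_1}x_1E_{j_1i_2}x_2\cdots x_dE_{j_db}
=E_{ab}\,(x_1)_{i_1j_1}\cdots(x_d)_{i_dj_d},
\]
our map sends a basis to a basis.
\end{proof}

We will use the lemma in the following form. Fix a letter $x$ and integers
$d\geq1$, $e\geq0$. Let $Q$ range over $M_{l,n_x}(\gr_{d-1})$ and $R$ over
$M_{n_x,l}(\gr_e)$. Lemma~\ref{normal} identifies the spaces $\{Qx\}$ and
$\{xR\}$ with the tensor factors on the left and on the right of the letter $x$.
Hence
\[
Qx\otimes xR\longmapsto QxR
\]
is an isomorphism from $\{Qx\}\otimes\{xR\}$ onto the sum of those summands of
$M_{l,l}(\gr_{d+e})$ whose $d$-th letter is $x$. We refer to its inverse as
\emph{cutting at the $d$-th letter}.

\subsection{Lowering the degree}

\begin{lem}\label{lead}
Let $V$ be a $k\times l$ matrix of degree $d\geq1$ with $V^*V=I_l$. We can write
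\begin{equation}\label{dec}
V=\sum_x\sum_{a\in S_x}A_{x,a}\,x\,X_{x,a}+V',
\end{equation}
where the $S_x$ are finite sets, $V'$ and the $X_{x,a}$ have degree at most
$d-1$, and:
\begin{enumerate}
\item for each $x$, the matrices $xX_{x,a}$ are linearly independent in
$M_{n_x,l}(\gr_d)$;
\item the $A_{x,a}$ are constant isometries with mutually orthogonal ranges;
\item for each $x$, with all tensor factors taken in degree $d$,
\begin{equation}\label{cut}
\sum_{a\in S_x}X_{x,a}^*x^*\otimes x^*A_{x,a}^*V'
+\sum_{b\in S_{x^*}}V'^*A_{x^*,b}\,x^*\otimes x^*X_{x^*,b}=0.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{normal}, the class of $V$ in degree $d$ is a sum over $x$ of
tensors in $M_{k,n_x}\otimes\{xR\}$. We write each of them with as few terms as
possible. This gives \eqref{dec} with property (1), and with the $A_{x,a}$
linearly independent for each $x$.

The class of $V^*V$ in degree $2d$ is $\sum_{x,a}X_{x,a}^*x^*A_{x,a}^*V$, and it
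is zero. Cutting at the $d$-th letter and using (1), we get $x^*A_{x,a}^*V=0$ in
degree $d+1$, for all $x$ and $a$. By Lemma~\ref{normal} and (1) again,
$A_{x,a}^*A_{y,b}$ vanishes in $N(x^*,y)$. In other words, this matrix is zero
for $y\neq x$ and scalar for $y=x$. So $A^*B=\langle A,B\rangle I$ defines an
inner product on the span of the $A_{x,a}$, $a\in S_x$. Passing to an
orthonormal basis of this span preserves (1) and gives (2).

Write $V=T+V'$, where $T$ is the double sum in \eqref{dec}. By (2), the matrix
$T^*T=\sum X_{x,a}^*X_{x,a}$ has degree at most $2d-2$. So do $V'^*V'$ and
$I_l$. Hence $T^*V'+V'^*T$ vanishes in degree $2d-1$. Taking the part whose
$d$-th letter is $x^*$, and cutting there, we obtain \eqref{cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{factor}]
Let $\Gamma$ be the group in the statement. By induction, it suffices to show
that if $V$ has degree $d\geq1$, then $WV$ has smaller degree for some
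$W\in\Gamma$.

Call a letter $x$ \emph{initial} for $V$ if $S_x\neq\emptyset$, that is, if it
occurs as a first letter in the class of $V$ in degree $d$. For such a letter,
put
\[
W_x=I_k+\sum_{a\in S_x}A_{x,a}(x^*-I)A_{x,a}^* .
\]
By (2) we have $n_x\leq k$, and $W_x$ is the product of the matrices
$I_k+A_{x,a}(x^*-I)A_{x,a}^*$. Each of these is conjugate to $x^*\oplus I$ by a
constant unitary, so $W_x\in\Gamma$. Again by (2), the matrix $W_xV$ has degree
at most $d$, and its class in degree $d$ is
\[
\sum_{y\neq x}\sum_{b\in S_y}A_{y,b}\,y\,X_{y,b}
+\sum_{a\in S_x}A_{x,a}\,x^*A_{x,a}^*V'.
\]
As $x\neq x^*$, the letter $x$ is no longer initial, and the only letter which
may have become initial is $x^*$.

Suppose moreover that $x^*$ was not initial for $V$. The second sum in
\eqref{cut} is then empty, and (1) gives $x^*A_{x,a}^*V'=0$ in degree $d$ for
every $a$. In this case no letter becomes initial.

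We can therefore remove $x$, and then remove $x^*$ if necessary, without
bringing back $x$ or adding another letter. Once this has been done for each
pair $\{x,x^*\}$, no letter is initial and the degree has dropped.
\end{proof}

\subsection{The automorphisms}

\begin{thm}[Rigidity]\label{aut}
The $*$-automorphisms of $U_n$ are the maps given by $u\mapsto aub$ and
$u\mapsto au^*b$, with $a,b\in U(n)$. The pair $(a,b)$ is unique up to
$(\lambda a,\bar\lambda b)$ with $\lambda\in\TT$.
\end{thm}

\begin{proof}
These maps are clearly automorphisms, and uniqueness is the case $d=1$ of
Lemma~\ref{normal}.

By Theorem~\ref{factor}, every unitary $n\times n$ matrix over $U_n$ is a word
\[
w=a_0u^{\epsilon_1}a_1\cdots u^{\epsilon_d}a_d,\qquad a_i\in U(n),\quad
\epsilon_i=\pm1 .
\]
We may take it \emph{reduced}, meaning that $a_i$ is not scalar when $0<i<d$ and
$\epsilon_{i+1}=-\epsilon_i$. By Lemma~\ref{normal}, a reduced word has degree
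exactly $d$. The sum $e(w)=\sum\epsilon_i$ depends only on the matrix $w$, as
one sees by evaluating at $u=zI$ for $z\in\TT$. It is additive in $w$.

Let $\theta$ be a $*$-automorphism and let $w=\theta(u)$, written as a reduced
word. The matrix $\theta^{-1}(u)$ is a word too. Applying $\theta$ to it, we see
that $u$ belongs to the group $\Lambda$ generated by $U(n)$ and $w$. In
particular $e(w)=\pm1$. We have to show that $d=1$. Replacing $w$ by
$a_0^{-1}wa_d^{-1}$ does not change $\Lambda$, so we assume $a_0=a_d=I$.

We first write $w=pcp^{-1}$, starting from $p=I$ and $c=w$. If the concatenation
$cc$ is not reduced, then $c$ begins with some $bu^\epsilon$ and ends, up to a
scalar, with $u^{-\epsilon}b^{-1}$. We move these two pieces into $p$ and
$p^{-1}$, and we repeat. Since $e(c)=\pm1$, the procedure stops at a nonconstant
word $c$ such that $cc$ is reduced. For $j\geq1$, the word $pc^jp^{-1}$ is then
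reduced, because each of its junctions occurs in $w$ or in $cc$. Taking
inverses as well, we find that every $w^j$ with $j\neq0$ is a reduced word of
degree at least $d$ whose first and last constants are scalar.

A nonconstant element of $\Lambda$ has the form $b_0w^{j_1}b_1\cdots w^{j_s}b_s$,
with $s\geq1$, all $j_i\neq0$, and $b_1,\dots,b_{s-1}$ not scalar. Substituting
the reduced words for the $w^{j_i}$ gives a reduced word, of degree at least
$d$. Since $u\in\Lambda$, we conclude that $d=1$.
\end{proof}

\begin{rmq}
The commutative coefficient algebra of $U(n)$ is far less rigid when $n\geq2$.
The transposition is a polynomial automorphism of $U(n)$, and so is
$g\mapsto g\operatorname{diag}((\det g)^j,(\det g)^{-j},1,\dots,1)$ for every
$j\in\mathbb Z$.
\end{rmq}

\section{The real forms}

\subsection{The theorem}

\begin{thm}[Classification]\label{forms}
Every real structure on $U_n$ is conjugate to exactly one of the following.
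\[
\begin{array}{|c|c|c|l|}\hline
\text{Type}&\sigma(u)&n&\cX_m(\sigma)\\\hline
\mathrm{I}&u&\text{any}&O(nm)\\
\mathrm{II}&JuJ^{-1}&\text{even}&Sp(nm/2)\\
\mathrm{III}&u^*&\text{any}&\{Z:Z^T=Z\}\simeq U(nm)/O(nm)\\
\mathrm{IV}&-u^*&\text{any}&\{Z:Z^T=-Z\}\simeq U(nm)/Sp(nm/2)\\\hline
\end{array}
\]
In type \textup{IV}, the space $\cX_m(\sigma)$ is empty when $nm$ is odd.
\end{thm}

\begin{proof}
We use the normal forms under unitary congruence \cite[Section 4.4]{HJ}. A
symmetric unitary matrix can be written $c^Tc$, and an antisymmetric one has
even size and can be written $c^TJc$, with $c$ unitary.

If $\sigma$ is a real structure, then $\sigma\circ\sigma_0$ is a
$*$-automorphism. By Theorem~\ref{aut}, we have
\begin{equation}\label{sigma}
\sigma(u)=au^{\pm1}b\qquad\text{with }a,b\in U(n).
\end{equation}

Suppose that $\sigma(u)=aub$. Then $u=\sigma^2(u)=\bar aa\,u\,b\bar b$, so that
$\bar aa=\lambda I$ and $b\bar b=\bar\lambda I$ for some $\lambda\in\TT$. The
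first relation reads $a=\lambda a^T$, whence $\lambda=\pm1$. The second gives
$b=\lambda b^T$. Write $a=c^TKc$ and $b^{-1}=e^TKe$ with $c,e$ unitary, where
$K=I$ if $\lambda=1$ and $K=J$ if $\lambda=-1$. The new generator $v=cue^{-1}$
satisfies $\sigma(v)=KvK^{-1}$. This is type I or II.

Suppose that $\sigma(u)=au^*b$. Then $u=\sigma^2(u)=\bar ab^*\,u\,a^*\bar b$, so
that $\bar ab^*=\lambda I$ and $a^*\bar b=\bar\lambda I$. The first relation
gives $b=\bar\lambda\bar a$, and the second then gives $\lambda=\bar\lambda$.
The new generator $v=ua^*$ satisfies $\sigma(v)=\lambda v^*$. This is type III
or IV.

The four formulas do define real structures. The matrix points of
\eqref{sigma} are the $Z\in U(nm)$ with $\bar Z=aZ^{\pm1}b$, which gives the last
column of the table.

Finally, conjugate real structures have homeomorphic spaces $\cX_2$. This space
is disconnected in type I and simply connected in type II. In types III and IV
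it is connected but not simply connected, because the determinant winds along
the loop $z\mapsto zZ$, $z\in\TT$. Its dimension is $n(2n+1)$ in type III and
$n(2n-1)$ in type IV. The four types are therefore distinct.
\end{proof}

\begin{rmq}
The real structures of types I and II in the table commute with the coproduct
$\Delta(u)=u^{(1)}u^{(2)}$, and they give the orthogonal and symplectic dual
groups. The one of type III reverses the coproduct. So does
$\sigma(u)=Ju^*J^{-1}$, which is of type IV for even $n$. These two should be
seen as dual symmetric spaces. Their matrix points are the spaces which carry
Dyson's circular orthogonal and symplectic ensembles \cite{Dyson}.
\end{rmq}

\subsection{The two symplectic dual groups}
Two symplectic dual groups are defined in \cite{U22}. We read both definitions
with the matrix of generators unitary on both sides, as the coinverse requires.

The algebra of $Sp_\CC\langle n\rangle$ has a unitary $2n\times2n$ matrix of
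generators and a conjugation $\sigma$ with $\sigma(u)^*Ju=J$. This says that
$\sigma(u)=JuJ^{-1}$. So it is $U_{2n}$ with its real structure of type II, and
we denote the real form by $Sp_n$.

The algebra of $Sp_\HH\langle n\rangle$ is generated over $\HH$ by a unitary
$n\times n$ matrix. It is $\HH\sqcup_\RR O_n$, or $\HH\otimes_\RR O_n$ if the
generators are meant to commute with $\HH$. The conjecture of \cite{U22} is that
the two dual groups are isomorphic over $\CC$.

\begin{prop}\label{sympl}
Neither $\HH\sqcup_\RR O_n$ nor $\HH\otimes_\RR O_n$ is isomorphic to $U_{2n}$
as a ring. However, $\HH\sqcup_\RR O_n\simeq\HH\otimes_\RR Sp_n$ as real
$*$-algebras. In particular, the complexification of $\HH\sqcup_\RR O_n$ is
$M_2(U_{2n})$.
\end{prop}

\begin{proof}
The counit is a ring homomorphism $U_{2n}\to\CC$, whereas a ring containing
$\HH$ has no homomorphism to $\CC$.

A real $*$-algebra $B$ containing $\HH$ is $\HH\otimes_\RR B'$, where $B'$ is
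the commutant of $\HH$. A $*$-homomorphism $\HH\sqcup_\RR O_n\to B$ which is the
identity on $\HH$ amounts to a unitary element of
\[
M_n(\HH)\otimes_\RR B'=\{Z\in M_{2n}(\CC\otimes_\RR B'):\bar Z=JZJ^{-1}\}.
\]
This in turn amounts to a $*$-homomorphism $Sp_n\to B'$, hence to a
$*$-homomorphism $\HH\otimes_\RR Sp_n\to B$ which is the identity on $\HH$. The
two algebras thus have the same universal property.
\end{proof}

\section{Convergence of the Brownian motion on the real forms}

\subsection{The theorem}
Let $\qX$ be a Hermitian $n\times n$ matrix of free Brownian motions in a
tracial probability space with trace $\phi$, normalized by
$d\qX_{ij}\,d\qX_{kl}=\delta_{il}\delta_{jk}\,dt$. The quantum L\'evy process of
\cite{U15,U22} is the unitary solution of
\[
d\qU_t=\ii\,\qU_t\,d\qX_t-\frac n2\,\qU_t\,dt,\qquad\qU_0=I_n.
\]
We give $U(nm)$ and its submanifolds the metric
$\frac m2\operatorname{Re}\Tr(A^*B)$. Brownian motion means the diffusion
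generated by half the Laplacian. On $O(nm)$ this is the normalization of
\cite{U22}. We write $\tr_m$ for the normalized trace of $m\times m$ matrices.

\begin{thm}[Convergence]\label{conv}
Let $\sigma$ be a real structure on $U_n$ and let $m$ be such that
$\cX_m(\sigma)$ is not empty. Let $(Z_t)$ be the Brownian motion on
$\cX_m(\sigma)$, started at any point, and put $V_t=Z_0^{-1}Z_t$. For all times
$t_1,\dots,t_q$ and every $*$-polynomial $Q$ in the blocks of $q$ matrices,
\[
\mathbb E\,\bigl|\tr_mQ(V_{t_1},\dots,V_{t_q})
-\phi\bigl(Q(\qU_{t_1},\dots,\qU_{t_q})\bigr)\bigr|\leq\frac Cm,
\]
where $C$ depends only on $n$, $Q$ and the times.
\end{thm}

For type I, the convergence is that of \cite{Gil,U22}. For type II the blocks
are complex here, whereas they are quaternionic in \cite{U22}. Formula
\eqref{sigma} lets us treat the four types together.

\subsection{The stochastic equation}
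By \eqref{sigma}, the space $\cX_m(\sigma)$ is the fixed point set of the
isometric involution $\iota(Z)=\overline{aZ^{\pm1}b}$ of $U(nm)$. It is
therefore a compact totally geodesic submanifold. For a fixed point $Z$ and a
Hermitian matrix $Y$, a direct computation gives
$\iota(Ze^{\ii Y})=Ze^{\ii\rho_Z(Y)}$, with
\[
\rho_Z(Y)=\mp\,\Theta Y^T\Theta^{-1}.
\]
Here $\Theta$ is the unitary matrix $b^T$ for the upper sign and
$Z^{-1}\bar a$ for the lower sign. The map $\rho_Z$ is an orthogonal involution
of the Hermitian matrices.

The geodesics of $\cX_m(\sigma)$ through $Z$ are the curves $Ze^{\ii sY}$ with
$\rho_Z(Y)=Y$. The Laplacian at $Z$ is the sum of the second derivatives along
an orthonormal family of these curves. The Brownian motion can thus be realized
as a solution of the It\^o equation
\begin{equation}\label{sde}
dZ_t=\ii Z_t\,dY_t-\tfrac12Z_t\,dY_t\,dY_t,\qquad
dY_t=\tfrac1{\sqrt2}\bigl(dH_t+\rho_{Z_t}(dH_t)\bigr),
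\end{equation}
where $H$ is the Hermitian Brownian motion with
$dH_{ij}\,dH_{kl}=\delta_{il}\delta_{jk}\,dt/m$. Likewise
$dV=\ii V\,dY-\frac12V\,dY\,dY$, with $V_0=I$.

For an adapted matrix $A$ we have
\[
dH\,A\,dH=dH^TA\,dH^T=\frac{\Tr A}m\,I\,dt,\qquad
dH\,A\,dH^T=dH^TA\,dH=\frac{A^T}m\,dt.
\]
Since $\Theta$ is unitary, it follows that
\begin{equation}\label{cov}
dY_t\,A\,dY_t=\bigl(n\tr_{nm}(A)\,I+R_t(A)\bigr)dt,\qquad
\|R_t(A)\|\leq\|A\|/m.
\end{equation}
On the free side, put $\Phi=\tr_n\otimes\phi$. The free It\^o formula \cite{BS}
gives $d\qX_t\,A\,d\qX_t=n\,\Phi(A)\,I\,dt$ for adapted $A$. This is \eqref{cov}
without the error term.

\subsection{Comparison of the moments}

\begin{proof}[Proof of Theorem~\ref{conv}]
Fix $L$. Consider the finitely many products $W(t)$ of at most $L$ factors, each
of which is a matrix unit $E_{ij}\otimes I_m$ or one of the matrices
$V_{t\wedge t_h}^{\pm1}$, $1\leq h\leq q$. They all have norm at most $1$. Let
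$\mathfrak W(t)$ be the same product formed with $\qU$. We have
$E_{1i}VE_{j1}=E_{11}\otimes V_{ij}$, where $V_{ij}$ is the $(i,j)$ block. So the
trace of a monomial in the blocks is $n\tr_{nm}W(\max_ht_h)$ for such a product,
provided that $L$ is large enough.

Call the factor $V_{t\wedge t_h}^{\pm1}$ \emph{active} while $t<t_h$, and let
$p(t)$ be the number of active factors in $W$. In It\^o's formula, $\ii\,dY$ is
inserted on the right of an active factor $V$, and $-\ii\,dY$ on the left of an
active factor $V^*$. Two insertions cut the cyclic word $W$ into two arcs $W'$
and $W''$, which again have at most $L$ factors. By \eqref{cov},
\[
d\tr_{nm}W=dM+\Bigl(-\frac n2\,p(t)\tr_{nm}W
+n\sum\pm\tr_{nm}W'\,\tr_{nm}W''+O(1/m)\Bigr)dt .
\]
The sum runs over the pairs of active factors, and the error term is bounded by
a constant depending only on $L$, divided by $m$.

The martingale differential $dM$ is a sum of at most $L$ terms
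$\tr_{nm}(A\,dY)$ with $\|A\|\leq1$. Each has quadratic variation at most
$2\Tr(A^*A)\,dt/(m(nm)^2)\leq2\,dt/(nm^2)$. Hence $\mathbb E|M_t|=O(1/m)$ on
bounded time intervals.

The functions $\Phi(\mathfrak W(t))$ satisfy the same equations, without the
martingale and the error term, and they have the same initial values. Put
\[
f(t)=\max_W\mathbb E\bigl|\tr_{nm}W(t)-\Phi(\mathfrak W(t))\bigr|.
\]
All the traces are bounded by $1$, so subtracting the equations gives
$f(t)\leq C_1/m+C_2\int_0^tf(s)\,ds$ for $t\leq\max_ht_h$. Gr\"onwall's lemma
concludes the proof.
\end{proof}

\section{The noncommutative Grassmannian}\label{secgrass}

Theorem~\ref{forms} produces four of the eight spaces of real Bott periodicity.
The other four come from the second algebra introduced in \cite{Brown}. Let
$G_n$ be the complex $*$-algebra generated by the coefficients of an $n\times n$
matrix $s$ with $s=s^*$ and $s^2=I$, so that $(I+s)/2$ is the universal
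projection. It is the algebra $P$ of Lemma~\ref{normal} for a single letter
$s=s^*$.

\begin{thm}\label{grass}
The $*$-automorphisms of $G_n$ are the maps $s\mapsto\pm asa^{-1}$ with
$a\in U(n)$. Every real structure on $G_n$ is conjugate to exactly one of
$\sigma(s)=s$, $\sigma(s)=-s$ and, for even $n$, $\sigma(s)=JsJ^{-1}$,
$\sigma(s)=-JsJ^{-1}$.
\end{thm}

\begin{proof}
Let $G$ be the unitary group of $M_n(G_n)$, and let $D\simeq\TT^2$ be the
subgroup of unitaries of the form $\alpha I+\beta s$. We first show that $U(n)$
and $D$ generate $G$.

Let $V\in G$ have degree $d\geq1$, and apply Lemma~\ref{lead} with $k=l=n$.
There is room for only one isometry, and it is unitary. After multiplying by its
inverse, we have $V=sX+V'$. Equation \eqref{cut} becomes
\[
X^*s\otimes sV'+V'^*s\otimes sX=0 .
\]
As $sX\neq0$ in degree $d$, this forces $sV'=c\,sX$ in degree $d$, with
$c+\bar c=0$. Thus $V=(s+c)X+V''$, where both $V''$ and $sV''$ have degree at
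most $d-1$. The matrix $s+c$ is a positive multiple of an element of $D$, and
\[
(s+c)^*V=(1+|c|^2)X+(s+\bar c)V''
\]
has degree at most $d-1$. The claim follows by induction.

By Lemma~\ref{normal}, an alternating product of nonscalar elements of $U(n)$
and $D$ has degree equal to the number of its factors from $D$. So $G/\TT$ is
the free product of $U(n)/\TT$ and $D/\TT$.

A $*$-automorphism $\theta$ induces an automorphism of $G$ which fixes $U(n)$
pointwise. In a free product of groups, an element of finite order is conjugate
into one of the factors. Since $s$ is not conjugate to a constant, neither is
$\theta(s)$. Hence $\theta(s)=\pm wsw^{-1}$ with $w\in G$, and $G$ is generated
by $U(n)$ and $\theta(D)=wDw^{-1}$.

Suppose that $w\notin U(n)D$. We can multiply $w$ on the left by a constant and
on the right by an element of $D$, so that it becomes an alternating product
which begins in $D$ and ends in $U(n)$. Every nonconstant element of the group
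generated by $U(n)$ and $wDw^{-1}$ then has degree at least $3$. This is absurd,
since $s$ lies in that group. So $w\in U(n)D$, which proves the first assertion.

Composing with the real structure that fixes the $s_{ij}$, we see that any real
structure has the form $\sigma(s)=\epsilon\,asa^{-1}$. By Lemma~\ref{normal}, the
sign $\epsilon$ is determined by $\sigma$, and so is $a$ up to a scalar. The
relation $\sigma^2=Id$ says that $\bar aa=\lambda I$, and $\lambda=\pm1$ as
before. The change of generator $s\mapsto\pm csc^{-1}$ preserves $\epsilon$ and
replaces $a$ by $\bar cac^{-1}$, so it preserves $\lambda$. A suitable $c$ brings
$a$ to $I$ or $J$.
\end{proof}

Put $N=nm$. In the order of the statement, the matrix points are the real
Grassmannians of $\RR^N$, the space $O(N)/U(N/2)$ (empty for odd $N$), the
quaternionic Grassmannians of $\HH^{N/2}$, and the space $Sp(N/2)/U(N/2)$.
Indeed, when $\epsilon=-1$, the matrix $\ii\pi(s)$ is an arbitrary square root
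of $-I$ in $O(N)$ or in $Sp(N/2)$. The complex representations of $U_n$ and
$G_n$ give $U(N)$ and the complex Grassmannians. For even $n$, each of the ten
symmetry classes of \cite{AZ} therefore occurs exactly once.

\section*{Conclusion}

The $*$-algebra of the unitary dual group has no real forms other than the
orthogonal one, the symplectic one (for even $n$) and the two which correspond
to Dyson's ensembles. All of them lead to the process $\qU$, for a common
reason: by Theorem~\ref{aut}, a real structure acts on the noise through a
transposition, and a transposition contributes only the term of order $1/m$ in
\eqref{cov}.

Our classification relies on the degree and does not extend as it stands to the
universal $C^*$-algebra of $U_n$. That algebra has more automorphisms, such as
$u\mapsto(u+r)(1+ru)^{-1}$ for $0<r<1$. The real forms of Theorem~\ref{forms}
remain distinct after completion, since their matrix points do not change. We
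do not know whether the completion has others when $n\geq2$.

\end{document}
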